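# Trading Address Bits for Rules in TCAM Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch can split traffic among $k$ targets in prescribed proportions by matching $W$-bit addresses against a table in ternary content addressable memory (TCAM). Previous work showed that, to keep every target's error below a $2^{-b}$ fraction of the traffic, prefix rules gain nothing from address bits beyond the first $b$. We ask whether unrestricted ternary rules can use the spare bits to save rules, and at what rate. For uniformly distributed addresses, we determine the worst-case number of ternary rules up to a constant factor, for all $k\ge2$ and $\lg k\le b\le W$. If $k\ge b^\delta$ for a fixed $\delta>0$, we determine the number of rules per target up to an additive constant. It is
$$\ln 2\cdot\ln\frac{\lg(2W/\lg k)}{\lg(2W/b)}+O_\delta(1).$$
In this range of $k$, a constant number of rules per target suffices once $W\ge b^{1+\delta}$. In the same range, an exact representation ($b=W$) takes $O(\log\log W)$ rules per target, whereas prefix rules may need about $(W-\lg k)/3$. Our tables can be computed in polynomial time.

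## I. Introduction

Load balancers divide traffic among servers or paths according to their capacities, and the division is often carried out inside a switch. Hash-based schemes [2], [3] repeat each target in an array, which becomes large when the proportions must be accurate. An alternative is to match addresses against wildcard rules in a TCAM [4]–[6]. TCAM space is scarce, so it matters how many rules a given accuracy requires.

For prefix rules this is well understood. The algorithms Niagara [5] and Bit Matcher [7] find a smallest table that realizes a partition of the $2^W$ addresses exactly. In the worst case this table has about $k(W-\lg k)/3$ rules [9]. Sadeh, Rottenstreich and Kaplan [1] compute a closest partition under a budget of rules, for the distances $L_\infty$, $L_\infty^+$ and $L_{\infty,r}^+$.

Their solution for $L_\infty$ starts from a structural fact [1, Lemma 1]. Among the partitions at distance less than $2^{W-b}$ from the desired one, some cheapest partition has all its weights divisible by $2^{W-b}$. Thus an optimal prefix table needs to read only $b$ address bits, and the other $W-b$ bits are of no use to it.

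A TCAM, however, allows wildcards in any position. In this paper we ask what the other $W-b$ bits are worth to such rules. To the best of our knowledge this question has not been considered. Even for exact representation, the published worst-case bounds for $k$ targets are far apart. The lower bound is $k-2+\lg(W-\lceil\lg k\rceil+3)$, and the upper bound is the one for prefix rules [9].

The answer has a simple interpretation. A rule that specifies $t$ bits moves at most a $2^{-t}$ fraction of the traffic, so it affects the binary digits of the proportions from about the $t$th digit onward. Choosing *which* $t$ bits to specify conveys about $t\lg(W/t)$ bits of information. The $t$th digits of $k$ proportions should therefore cost at least $k/(t\lg(W/t))$ rules. We show that when there are enough targets, essentially all of this information can be used.

**Our Contributions.** (1) For $k\ge b^\delta$ we determine the worst-case number of ternary rules per target up to an additive constant, as a function of the accuracy $b$ and the width $W$ (Corollary 2). The result holds for each of the three distances above and includes exact representation.

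(2) For every $k$ we determine the worst-case number of rules up to a constant factor (Theorem 1). With few targets a second cost appears, which no amount of width removes.

(3) We show that for the distance $L_\infty$ and any fixed $\varepsilon>0$, only $k+o(k)$ rules are needed when $b\le(2-\varepsilon)\lg k$ (Theorem 5).

Our main tool is a *dial*: a small set of rules, shared by many targets, that lets one further rule correct several targets by independently chosen amounts. The results are asymptotic and count rules rather than memory bits. We do not claim an improvement over prefix tables at widths such as $W=32$.

Section II defines the problem and states the main theorem. Section III proves the lower bounds. Section IV treats weights that are repeated or have few significant bits, Section V constructs dials, and Section VI combines them into the upper bound. Sections VII and VIII discuss related work and open problems.

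## II. Traffic Splitting with Ternary Rules

An *address* is a string of $W$ bits, whose positions we call *columns*. A *pattern* is a string in $\{0,1,*\}^W$, and its *length* is the number of columns that it specifies. The addresses matching a pattern form a *cube*, whose *dimension* is the number of wildcards. We write $x*$ for the cube of addresses that begin with $x$.

A *rule* is a pattern together with a target in $\{1,\dots,k\}$. A *table* is a list of rules that together match all addresses, and each address goes to the target of the first rule that it matches. A *partition* is a vector of $k$ non-negative integer *weights* with sum $2^W$. A table *realizes* the partition that counts the addresses of each target. As in [1], all addresses are equally likely. A *desired* partition has positive weights. We write $\lg$ for $\log_2$.

**Definition 1 (Accuracy).** Let $P$ be a desired partition, let a table realize $P'$, and put $\Delta=P'-P$. Following [1], let
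$$L_\infty^+=\max_i\Delta_i,\qquad L_\infty=\max_i|\Delta_i|,\qquad L_{\infty,r}^+=\max_i \Delta_i/p_i .$$
Fix one of $2^{-W}L_\infty^+$, $2^{-W}L_\infty$ and $L_{\infty,r}^+$ as the *error*. The table is *$b$-accurate* if its error is less than $2^{-b}$.

Since $\sum_i\Delta_i=0$, we have
$$L_\infty^+\le L_\infty\le\sum_i\max(\Delta_i,0)\le 2^WL_{\infty,r}^+ .$$
So it suffices to prove lower bounds for $L_\infty^+$ and upper bounds for $L_{\infty,r}^+$. For all three errors, a $W$-accurate table realizes $P$ exactly.

**Problem 1.** For integers $k\ge2$ and $\lg k\le b\le W$, find the least number $R(k,W,b)$ such that every desired partition has a $b$-accurate table with at most that many rules.

Throughout, let $\kappa=\lceil\lg k\rceil$ and $\ell=\lg(2b)$, and define
$$A=\int_{\lg k}^{b}\frac{dt}{t\lg(2W/t)}=\ln2\cdot\ln\frac{\lg(2W/\lg k)}{\lg(2W/b)},\qquad
B=\frac{(k+\ell)\,\ell}{\lg(k/\ell+\ell/k)} .$$

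**Theorem 1.** *For each of the three errors, and all $k\ge2$ and $\lg k\le b\le W$,*
$$kA-O(k)\le R(k,W,b)\le kA+O(k+B)\qquad\text{and}\qquad R(k,W,b)=\Omega(k+B).$$
*In particular $R(k,W,b)=\Theta(k+kA+B)$. All hidden constants are absolute. A table meeting the upper bound can be computed in time polynomial in $k$ and $W$.*

The lower bounds are proved in Section III and the upper bound in Section VI. Both use the following estimates.

**Lemma 1.**

1. $A\le\ln\ell$ *and* $B\le2k\ell^2$.
2. $B\ge\frac12\ell\min(k,\ell)$ *and* $B\ge k\ell/(2\lg k)$.
3. *If $k\ge b^\delta$ for a fixed $\delta>0$, then* $B=O_\delta(k)$.

*Proof.* (1) The ratio inside $A$ equals $1+\lg(b/\lg k)/\lg(2W/b)\le\ell$. The denominator of $B$ is at least $1$.

(2) Using $\lg x\le x$ gives $B\ge k\ell^2/(k+\ell)$, which implies the first bound. The second follows from the first when $k<\ell$, and from $k/\ell+\ell/k\le k^2$ otherwise.

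(3) If $k\ge\ell^2$ then $B\le4k\ell/\lg k\le4k(1+1/\delta)$. If $b^\delta\le k<\ell^2$ then $b$ is bounded in terms of $\delta$, and (1) applies. ∎

**Corollary 2.** *Fix $\delta>0$ and let $k\ge b^\delta$. Then $R(k,W,b)/k=A+O_\delta(1)$. In particular:*

1. *If $W=b$, the number of rules per target is $\ln2\cdot\ln\lg(2b/\lg k)+O_\delta(1)$.*
2. *If $W\ge b^{1+\delta}$, it is $O_\delta(1)$.*

*Proof.* Apply Theorem 1 and Lemma 1(3). In the second case the ratio inside $A$ is at most $1+1/\delta$. ∎

Thus, at a fixed accuracy, spare address bits can reduce the number of ternary rules by an unbounded factor.

## III. Lower Bounds

In this section the error is $2^{-W}L_\infty^+$ and $n=R(k,W,b)$. By Lemma 1(1), all the lower bounds hold if $n>k\ell^2$, so we assume $n\le k\ell^2$.

The *$T$-truncation* of a table is the list of its rules of length at most $T$. We let any list of rules realize a partition by sending the unmatched addresses to target $k$. Put
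$$T_0=\lceil\lg(12b(n+k))\rceil=O(\lg k+\ell).$$
The next lemma lets us apply a counting argument to all truncations of one table simultaneously.

**Lemma 2.** *For $T=1,\dots,b$, let $\mathcal F_T$ be a set of at most $2^{(k-1)(T-T_0)}$ partitions. Then there is a table with at most $n$ rules such that, for every $T$, its $T$-truncation realizes no member of $\mathcal F_T$.*

*Proof.* Choose $P$ uniformly among the $\binom{2^W-1}{k-1}$ desired partitions, and take a $b$-accurate table for it with at most $n$ rules. The partition of this table is within $L_1$ distance $2k2^{W-b}$ of $P$. Truncation changes the target of at most $n2^{W-T}$ addresses. So the $T$-truncation realizes a partition within distance $r=2(n+k)2^{W-T}$ of $P$.

At most $2^{k-1}\binom{r+k-1}{k-1}$ partitions lie within distance $r$ of a fixed one. If $\mathcal F_T$ is non-empty then $T\ge T_0$, and hence $r+k\le3(n+k)2^{W-T}\le2^W$. The probability that $P$ is within distance $r$ of a fixed member of $\mathcal F_T$ is therefore at most
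$$2^{k-1}\big((r+k)/2^W\big)^{k-1}\le\big(6(n+k)2^{-T}\big)^{k-1}.$$
Summing over $\mathcal F_T$ and over $T$ gives at most $b\,(2b)^{-(k-1)}\le\frac12$. ∎

### A. The Cost of Limited Width

**Theorem 3.** $R(k,W,b)\ge(k-1)A-O(k)$.

*Proof.* Give a rule of length $t$ the cost $I(t)=\lg(4k)+t\lg(16W/t)$, where $I(0)=\lg(4k)$. This function is increasing on $[0,W]$. There are $k\binom Wt2^t\le k(8W/t)^t$ rules of length $t\ge1$. So the sum of $2^{-\text{cost}}$ over all rules is at most $\frac14\sum_{t\ge0}2^{-t}=\frac12$.

Let the cost of a list be the sum of the costs of its rules. The sum of $2^{-\text{cost}}$ over all lists is then at most $2$, so at most $2^{x+1}$ lists have cost at most $x$.

Apply Lemma 2, taking for $\mathcal F_T$ the partitions realized by lists of cost at most $(k-1)(T-T_0)-1$. Let $C(T)$ be the cost of the $T$-truncation of the resulting table, with $C(-1)=0$. Then
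$$C(T)\ge(k-1)\max(T-T_0-1,\,0)\qquad(0\le T\le b).$$
Counting the rules by length gives
$$n\ge\sum_{T=0}^b\frac{C(T)-C(T-1)}{I(T)} .$$
Since $I$ is increasing, each $C(T)$ with $T\ge0$ has a non-negative coefficient in this sum, and we may replace it by its lower bound. Also $I(T)\le T\lg(32W/T)$ for $T\ge T_0$. With $\tau=\min(b,T_0+2)$ we obtain
$$\frac n{k-1}\ge\sum_{T_0+2\le T\le b}\frac1{I(T)}\ge\int_\tau^b\frac{dt}{t\lg(32W/t)} .$$

The same integral from $\lg k$ to $b$ is $A+O(1)$. This follows from its closed form, because $\lg(2y)\le\lg(32y)\le5\lg(2y)$ for $y\ge1$.

It remains to check that the integral from $\lg k$ to $\tau$ is $O(1)$. If $\lg k\ge\ell$, its endpoints differ by a constant factor. Otherwise $\tau=O(\lg 2W)$, and the integrand is $O(1/(t\lg 2W))$ on this range. ∎

### B. The Cost of Having Few Targets

A table with few rules cannot exploit many columns, because permuting the columns does not change its partition. We now count tables up to such permutations.

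**Theorem 4.** $R(k,W,b)=\Omega(k+B)$.

*Proof.* If the desired weights are as equal as possible, a $b$-accurate table gives each target fewer than $3\cdot2^W/k$ addresses. Hence $n>k/3$. By Lemma 1, this settles the cases where $k\ge b$ or $b$ is bounded. Assume that $k<b$ and that $b$ is large, so $T_0=O(\ell)$.

Let $\beta=\ell/k$, and let $T$ be a power of two in $[\sqrt b,b]$. Consider a list of at most $n$ rules of length at most $T$. For each rule $r$ of length $t_r\ge1$ put $x_r=\min(1,\beta t_r/T)$. Call the list *light* if
$$\sum_rx_r\le\tfrac14\ln T\qquad\text{and}\qquad\sum_rt_r\ln(1/x_r)\le kT/10 .$$

We count the partitions realized by light lists. The number of rules, their lengths and their targets can be chosen in at most $(k(T+1)+1)^n=\exp(O(k\ell^3))$ ways. Fix a light choice, and view the patterns of positive length as the rows of a matrix.

The partition is determined by the multiplicity of each possible column $c$ other than the all-wildcard column. These multiplicities are at most $T$. Let $y_c$ be the product of $x_r$ over the rows specified in $c$. Each admissible vector of multiplicities contributes exactly $\prod_rx_r^{t_r}$ to the expansion of $\prod_c\sum_{j=0}^Ty_c^j$.

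For $0\le y\le1$ we have $\ln\sum_{j=0}^Ty^j\le2y\ln(T+1)$, as one sees by treating $y\le\frac12$ and $y>\frac12$ separately. Moreover $\sum_cy_c\le\prod_r(1+2x_r)\le\sqrt T$. So light lists realize at most
$$\exp\big(O(k\ell^3)+kT/10+2\sqrt T\ln(T+1)\big)\le e^{kT/8}\le2^{(k-1)(T-T_0)}$$
partitions, for large $b$.

By Lemma 2, some table with at most $n$ rules has no light truncation. Thus, for each of the $\Omega(\ell)$ values of $T$,
$$\sum_{r:\,1\le t_r\le T}\Big(\frac{4x_r}{\ln T}+\frac{10\,t_r}{kT}\ln\frac1{x_r}\Big)>1. \tag{1}$$
Fix a rule and let $T$ run over the powers of two that are at least $t_r$. Summing geometric series, separately for $\beta\le1$ and $\beta\ge1$, gives
$$\sum_Tx_r=O(\ln(1+\beta)),\qquad\sum_T\frac{t_r}T\ln\frac1{x_r}=O(\ln(1+1/\beta)).$$
We sum (1) over $T$ and use $\ln T=\Omega(\ell)$ to get
$$n\Big(\frac{\ln(1+\ell/k)}\ell+\frac{\ln(1+k/\ell)}k\Big)=\Omega(\ell).$$
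Both fractions are $O\big(\lg(k/\ell+\ell/k)/(k+\ell)\big)$, so $n=\Omega(B)$. ∎

Together these theorems give $n\ge kA-O(k)$. If $A\le k$, this is Theorem 3. Otherwise $kA\le\ln^2\ell$, while $n=\Omega(B)=\Omega(\ell)$, so $n\ge kA-O(1)$. This completes the lower bounds of Theorem 1.

## IV. Realizing Repeated and Short Weights

We turn to upper bounds. This section handles the leading digits of the weights, with a constant number of rules per target for every $\kappa$ digits.

### A. Repeated Weights

It is observed in [9] that $[4,3,3,3,3]$ can be realized with five ternary rules, one of which cuts across the other four. We apply this idea recursively.

**Lemma 3.** *Let $X$ be empty or a cube $0^j*$. Suppose that $K$ positive integer demands, taking $V$ distinct values, sum to $2^W-|X|$. Then they can be met exactly by $K+O(W^3V^{0.3}K^{0.7})$ rules whose cubes avoid $X$.*

*Proof.* Let the value $v$ occur $K_v$ times. Powers of two with sum $2^W$ can be laid out as disjoint prefix cubes. Using the binary expansion of $vK_v$, we can therefore allot to each value $v$ at most $W$ cubes of total size $vK_v$, and set aside a cube of size $|X|$. After complementing some columns, the latter cube is $X$.

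Fix $v$ and call its cubes *vacant*. Put $a=\lceil\lg v\rceil$ and write $2^a-v=\sum_{i\in J}2^{a-i}$, where $J\subseteq\{2,\dots,a\}$. While some vacant cube has dimension $w\ge a$, perform the following step.

1. Split its wildcard columns into $w-a$ columns and $a$ columns.
2. Give each of $2^{w-a}$ unserved targets of demand $v$ one rule inside the cube, fixing the first set of columns to a different string for each. Put these rules at the top of the list.
3. Replace the vacant cube by its subcubes in which the second set of columns begins with $0^{i-1}1$, for $i\in J$.

The new vacant cubes are disjoint and have dimensions $w-i$. They will be overwritten by later rules, so each of the served targets keeps exactly $v$ addresses. The number of vacant addresses always equals $v$ times the number of unserved targets. In particular, enough unserved targets exist in every step.

Let $g(w)$ be the number of steps that originate in a cube of dimension $w$. Then $g(w)=0$ for $w<a$, and $g(w)\le1+\sum_{i\ge2}g(w-i)$ otherwise. By induction, $g(a+i)$ is at most the Fibonacci number $\mathrm{Fib}_{i+1}\le2^{0.7i}$. Since $2^{w-a}\le K_v$, there are at most $WK_v^{0.7}$ steps in total.

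The process thus ends with $O(W^2K_v^{0.7})$ vacant cubes. Each has fewer than $v$ addresses, so there are no more unserved targets than vacant cubes. List the vacant addresses cube by cube, lexicographically within each cube, and cut the list into runs of length $v$. This creates $O(W^2K_v^{0.7})$ intervals that each lie in one cube, and each interval is a union of at most $2W$ cubes.

So the value $v$ costs $K_v+O(W^3K_v^{0.7})$ rules. By concavity, $\sum_vK_v^{0.7}\le V^{0.3}K^{0.7}$. ∎

**Theorem 5.** *Fix $\varepsilon>0$. For the error $2^{-W}L_\infty$ and $b\le(2-\varepsilon)\lg k$, we have $R(k,W,b)\le k+o(k)$ as $k\to\infty$.*

*Proof.* Round the weights up or down to multiples of $2^{W-b}$, preserving their sum, and use only the first $b$ columns. Positive integers with sum $2^b$ take at most $2^{(b+1)/2}=O(k^{1-\varepsilon/2})$ distinct values. Apply Lemma 3 with width $b$. ∎

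**Lemma 4.** *Let $W\le5\kappa$ and let $X$ be as in Lemma 3. Any $k$ non-negative integer demands with sum $2^W-|X|$ can be met exactly by $O(k)$ rules whose cubes avoid $X$.*

*Proof.* Cut the binary expansion of each demand into $O(1)$ aligned blocks of $\lceil\kappa/2\rceil$ bits, and treat each non-zero block as a separate demand. Lemma 3 applies with $K=O(k)$ and $V=O(\sqrt k)$. ∎

### B. Short Weights

Call a non-negative integer *$s$-short* if its 1-bits lie within $s$ consecutive positions. The next construction shares one copy of the weighted binary generator of [12] among all targets.

**Lemma 5.** *Let $W>5\kappa$, and let $\gamma_2,\dots,\gamma_k<2^{W-5\kappa}$ be $s$-short. With $O(k+ks/\kappa)$ rules inside the cube $0^\kappa1*$, we can give exactly $\gamma_i$ of its addresses to each target $i\ge2$ and the rest to target $1$.*

*Proof.* Divide the columns after the prefix into three fields of $\kappa$ columns, called the name, $z$ and $y$, and a tail of $W-4\kappa-1$ columns. The top $\kappa+1$ rules send an address of the cube to target $1$ if $y=0^\kappa$, or if for some $j$ the field $y$ begins with $0^{j-1}1$ and $z_j=0$. When $z$ holds the number $c$, exactly $\sum_jz_j2^{\kappa-j}=c$ values of $y$ escape these rules.

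Write $\gamma_i$ as a sum of at most $\lceil s/\kappa\rceil$ terms $c2^e$, with $0<c<2^\kappa$ and distinct exponents $e<W-5\kappa$. For each term add a rule for target $i$ with name $i-1$, with $z=c$, and with tail $0\cdots01*^e$. These rules are disjoint, and each receives $c2^e$ addresses. A last rule sends the rest of the cube to target $1$. ∎

## V. Constructing Dials

In Lemma 5 a rule encodes a number in the *values* of fixed columns. To match Theorem 3, a rule must encode numbers in the *positions* of the columns that it specifies.

**Definition 2 (Dial).** A dial with parameters $(w,t,h,D)$ consists of two sets of patterns on $w$ columns: *masks*, and *settings* of length exactly $t$. The *value* of a setting is $2^h$ times the fraction of its matching strings that match no mask. We require that the values be integers and cover all residues modulo $2^D$.

Only residues matter because we will correct weights from the least significant digit upward. Whatever a dial does to higher digits is absorbed by later corrections.

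We give two dials, each controlling $m$ digits per specified column. The first has small $h$, and the second has few masks.

### A. Short Dials

**Lemma 6.** *For every $m\ge1$ there is a dial with at most $m2^m$ masks and*
$$w=2^m+2m,\qquad t=1,\qquad h=2m+1,\qquad D=m .$$

*Proof.* Use two $m$-bit fields $a$ and $y$, and a column $z_\alpha$ for each $0\le\alpha<2^m$. For each $\alpha$, at most $m$ masks express the condition "$a=\alpha$, $y<\alpha$ and $z_\alpha=1$". Setting number $c$ specifies only $z_c=1$.

The conditions are mutually exclusive. Under setting $c$, the condition for $\alpha\ne c$ holds for a fraction $\alpha2^{-h}$ of the strings, and the condition for $c$ holds for a fraction $2c\,2^{-h}$. The value of the setting is therefore $2^h-\sum_\alpha\alpha-c$. ∎

### B. Long Dials

**Lemma 7.** *For all $m,N\ge1$ there is a dial with $2\lceil\lg N\rceil+m$ masks and*
$$w\le4N2^m,\qquad t=N,\qquad h=w-N-(2^{m-1}-1),\qquad D=mN .$$
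*A setting with a prescribed residue can be found in time polynomial in $w$.*

*Proof.* Let $d=\lceil\lg N\rceil$, and write $e_r$ for the coefficient of $2^r$ in the binary expansion of $e$. The columns are:

- a column $z_{e,J}$ for each $0\le e<2^d$ and each $J\subseteq\{0,\dots,m-1\}$;
- for each $0\le r<d$, a column $a_r$ and a block $Y_r$ of $m2^r$ columns;
- a field $y$ of $m$ columns.

Hence $w=2^d(2^m+m)+d\le4N2^m$. There are two kinds of masks.

- For $0\le r<d$ and $c\in\{0,1\}$, the mask $E_{r,c}$ requires $a_r=c$, and $z_{e,J}=1$ whenever $e_r\ne c$. If $c=0$, it also requires that $Y_r$ be all ones.
- For $0\le j<m$, the mask $F_j$ requires that $y$ match $0^{m-1-j}1*^j$, and $z_{e,J}=1$ whenever $j\notin J$.

A setting chooses a set $J_e$ for each $e<N$ and specifies $z_{e,J_e}=1$. We describe it by $mN$ bits, where $x_{me+j}=1$ if and only if $j\in J_e$. For $e\ge N$ put $x_{me+j}=0$.

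Call a set $S$ of masks *consistent* if it contains at most one mask of each pair $E_{r,0},E_{r,1}$ and at most one mask $F_j$. These are exactly the sets of masks that share a matching string with the setting. By inclusion–exclusion, the number of strings that match the setting and no mask is
$$Z=\sum_{S\text{ consistent}}(-1)^{|S|}2^{f(S)},$$
where $f(S)$ counts the columns specified neither by the setting nor by a mask in $S$.

The masks $E_{r,c}$ in $S$ prescribe some bits of a $d$-bit number. Let $\rho$ be the number of bits that are not prescribed, let $H\ne\emptyset$ be the set of $d$-bit numbers that agree with the prescription, and let $\bar e=\max H$. If $F_j\in S$, then counting the unspecified columns among the $a_r$, the $Y_r$, $y$ and the $z_{e,J}$ gives
$$f(S)=\rho+m\bar e+j+\sum_{e\in H}\big(2^{m-1}-x_{me+j}\big). \tag{2}$$
If $S$ contains no $F_j$, then $f(S)\ge2^m-1$, and $f(S)$ does not depend on the setting.

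Put $o=2^{m-1}-1$. In all cases $f(S)\ge o$, so the value of the setting, which is $2^hZ/2^{w-N}=Z/2^o$, is an integer.

Now flip one bit $x_i$, where $i=me+j<mN$. By (2), the term of $S$ changes only if $F_j\in S$ and $e\in H$. Exactly one such $S$ has $\rho=0$, and for it $f(S)-o=i+1-x_i$. Every other such $S$ has $\rho\ge1$ and $\bar e\ge e$, so $f(S)-o\ge i+1$ both before and after the flip. Hence the flip changes the value by an odd multiple of $2^i$.

We can therefore choose $x_0,x_1,\dots,x_{mN-1}$ in this order, so that after $x_i$ is chosen the value has the prescribed residue modulo $2^{i+1}$. Each evaluation of $Z$ involves $3^d(m+1)$ terms. ∎

**Example 1.** For $m=1$ and $N=2$ the dial has seven columns and three masks. Its value is $20-2^{4-x_0-x_1}+2^{1-x_0}+2^{2-x_1}$. The four settings give $10$, $17$, $16$ and $19$, which cover all residues modulo $4$.

## VI. Realizing Arbitrary Partitions

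We now prove the upper bound of Theorem 1. If $W\le5\kappa$ it follows from Lemma 4, so assume $W>5\kappa$.

Let target $1$ have the largest weight. Then $p_1\ge2^{W-\kappa}$, so we can use the cube $X=0^\kappa*$ as a workspace and give target $1$ whatever is left of it. For $i\ge2$ let $r_i=p_i\bmod2^{W-5\kappa}$. Algorithm 1 outlines the construction, whose details follow.

> **Algorithm 1: Building a $b$-accurate table**
>
> 1. Inside $0^\kappa0*$, use dials to give each target $i\ge2$ a number $v_i$ of addresses such that $r_i=v_i+\gamma_i+\epsilon_i$. Here $\gamma_i\ge0$ is $O(\kappa+\ell)$-short and $0\le\epsilon_i<2^{W-3b}$.
> 2. Inside $0^\kappa1*$, give each target $i\ge2$ exactly $\gamma_i$ addresses (Lemma 5).
> 3. Outside $X$, give each target $i\ge2$ exactly $p_i-r_i$ addresses (Lemma 4).
>
> All other addresses go to target $1$.

### A. Banks

All the rules of Step 1 begin with $0^{\kappa+1}$. If $r_i<2^{W-3b}$, set $\epsilon_i=r_i$ and $v_i=\gamma_i=0$. For each other target $i\ge2$ put $L_i=\lfloor\lg r_i\rfloor$. Its *class* is the power of two $L$ with $L\le L_i<2L$.

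Give each of these targets a *name* of $2\kappa$ bits. The first $\kappa$ bits identify its class among the non-empty classes. The last $\kappa$ bits number the members of that class consecutively from zero.

The *bank* of target $i$ is the cube whose pattern consists of $0^{\kappa+1}$, the name, a run of zeros, and $L_i$ final wildcards. The banks are disjoint. Each is sent to its target by one rule, and a lower rule sends all of $0^{\kappa+1}*$ to target $1$. Every other rule of Step 1 lies above the banks and has target $1$. These rules are of two kinds, *mask rules* and *control rules*, defined below.

Let $v_i$ be the number of addresses that target $i$ currently keeps in its bank. We insert all the mask rules first. At that point we put $u_i=\min(L_i,3b)$ and fix
$$\epsilon_i=(r_i-v_i)\bmod2^{L_i-u_i}.$$
Either $\epsilon_i=0$ or $\epsilon_i<2^{L_i-3b}$, so $\epsilon_i<2^{W-3b}$.

The *gap* $\gamma_i=r_i-\epsilon_i-v_i$ is non-negative, because $v_i\le2^{L_i}\le r_i$. Control rules only increase it, and it never exceeds $r_i<2^{L_i+1}$.

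**Definition 3 (Depth).** Target $i$ is *settled at depth* $u\le L_i$ if its gap is a multiple of $2^{L_i-u}$.

Initially target $i$ is settled at depth $u_i$. A target that is settled at some depth is also settled at all greater depths up to $L_i$. Put
$$\sigma=4\lceil\lg(3b+1)\rceil,\qquad s=2\sigma+512\kappa=O(\kappa+\ell).$$
Our goal is to settle every target at depth at most $s$, which makes its gap $(s+1)$-short.

### B. Correcting Many Targets with One Rule

A *gadget* is a dial from Section V together with a power of two $G\le2^\kappa$. A *group* consists of all targets whose names agree outside the last $\lg G$ bits. These last bits give each member a *position* $j<G$.

A *stage* applies a gadget to a group at a depth $u\le3b$. It is *feasible* if
$$\sigma+Gt+h\le u\qquad\text{and}\qquad u+G(w-t)-h\le L_i\ \text{ for every member } i. \tag{3}$$

The last $\sigma$ columns of the address hold a *tag* $(m,N,G,u)$, where $N=0$ denotes a short dial. These four numbers will never exceed $3b$. The first three identify the gadget. The $Gw$ columns before the tag form $G$ *slots* of $w$ columns each.

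For each gadget in use, each position $j$, and each mask of the dial, there is one mask rule. It specifies the gadget's part of the tag, the position $j$ in the name, and the mask in slot $j$. It does not specify the depth or the rest of the name, so it serves all groups and all stages of that gadget.

**Lemma 8.** *Suppose that a stage is feasible, that the members of its group are settled at depth $u$, and that its tag has not been used for any of them. Then one control rule settles them all at depth $u-D$, and affects no other bank.*

*Proof.* Let $\pi=u-\sigma-Gt-h\ge0$. The control rule specifies the common part of the group's names, the whole tag, a setting $c_j$ in every slot $j$, and zeros in the $\pi$ columns before the slots. By (3), the last $\sigma+Gw+\pi$ columns are wildcards in the bank of every member.

Let member $i$ have position $j$. The rule matches $2^{L_i-\sigma-Gt-\pi}=2^{L_i-u+h}$ addresses of its bank. Because of the tag, no earlier control rule matches any of them. The only mask rules that can match them are those of this gadget and position $j$, and these test only slot $j$.

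So the rule increases $\gamma_i$ by exactly $2^{L_i-u}$ times the value of $c_j$, whatever the other settings are. Choose $c_j$ with value congruent to $-\gamma_i/2^{L_i-u}$ modulo $2^D$. ∎

### C. Scheduling the Stages

The schedule depends only on $k$, $b$ and the numbers $L_i$. Thus the mask rules can indeed be inserted before any setting is chosen. Stages are run only at depths $u>s$, where $\sigma\le u/2$.

**Solo stages.** Let $Q=2+\lfloor\ell/k\rfloor$. A solo stage at depth $u\le L_i$ has $G=1$. It uses the long dial with $m=1$ and with $N$ the largest power of $Q$ not exceeding $u/16$. Here $t+h=w\le8N$, so (3) holds. The stage reduces the depth by $N$.

There are $O(\ell/\lg Q)$ solo gadgets, with $O(\ell)$ mask rules each. This totals $O(B)$. For $k\ge\ell$ that follows from Lemma 1(2), and for $k<\ell$ from $Q\ge k/\ell+\ell/k$.

**Lemma 9.** *If $k<2^{10}\ell$, all targets can be settled at depth at most $s$ with $O(B)$ mask and control rules.*

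*Proof.* Use only solo stages. A given $N$ is used while $16N\le u<16QN$, hence at most $16Q$ times per target. The number of control rules is $O(kQ\ell/\lg Q)=O((k+\ell)\ell/\lg Q)$. Since $k=O(\ell)$, this is $O(\ell^2/\lg Q)=O(B)$. ∎

**Group stages.** Assume now that $k\ge2^{10}\ell$, so that $Q=2$. Put $M=\lfloor\frac1{10}\lg(k/\ell)\rfloor\ge1$, and consider a class $L$.

First run solo stages for each member while its depth exceeds $\max(s,L/64)$. The depth starts below $2L$ and each stage multiplies it by at most $31/32$, so this takes $O(1)$ rules per target. Let $U=\min(3b,L/64)$. If $U\le s$, the class is finished.

Otherwise $L>2^{15}$, and all members are settled at depth $U$. Let $M_L=\min(M,\lfloor\frac1{10}\lg L\rfloor)$. Start from $u=U$ and perform *rounds* while $u>s$. In a round put
$$m=\min\big(M_L,\ \lfloor\lg(L/u)\rfloor-5\big)\ge1,$$
choose a gadget as follows, apply it to all groups of the class, and replace $u$ by $u-D$.

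1. If $u\ge2^{3m+3}$, use a long dial and $G=4^m$. Let $N$ be the largest $(m+1)$-short integer not exceeding $N^*=(u-\sigma)/(4^m+2^{m+2})$.
2. If $u<2^{3m+3}$, use a short dial, and let $G$ be the power of two in $(u/8,u/4]$.

In both cases $4\le G\le2^{3M+1}\le k$. In particular these tags differ from the solo tags, and no target uses a tag twice.

**Lemma 10.** *Every group stage is feasible and satisfies $D\le u/4$ and $GD=\Omega(u)$. Moreover, with $\mu=\lg(2L/u)$,*
$$\frac1{GD}\le\frac1{u\mu}+O\Big(\frac1{u\mu^2}+\frac\sigma{u^2}+\frac1{uM_L}\Big). \tag{4}$$

*Proof.* The choice of $m$ gives $2^mu\le L/32$.

In Case 1 we have $\sigma+Gt+h\le\sigma+N(4^m+2^{m+2})\le u$ and $u+Gw\le u+4\cdot2^mu\le L$, which gives (3). Also $D=mN\le mu/4^m\le u/4$. Since $N^*\ge u/(6\cdot4^m)\ge2^m$, keeping its leading $m+1$ bits shows that $N^*\le(1+2^{-m})N$. Hence
$$\frac1{GD}=\frac1{4^mNm}\le\frac{1+O(2^{-m}+\sigma/u)}{um}.$$
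If $m=M_L$, this is $O(1/(uM_L))$. Otherwise $m\ge\max(1,\mu-7)$. Then $1/m\le1/\mu+O(1/\mu^2)$ and $2^{-m}=O(1/\mu)$, and (4) follows.

In Case 2 we have $h=2m+1\le3\kappa\le u/4$, so $\sigma+Gt+h\le u$. Also $u+Gw\le u+2^mu\le L$ and $D=m\le u/4$. From $u<8L^{0.3}$ and $\lg L\ge15$ we get
$$\lfloor\lg(L/u)\rfloor-5>0.7\lg L-9\ge0.1\lg L .$$
Thus $m=M_L$, and $1/(GD)\le8/(uM_L)$. ∎

**Lemma 11.** *If $k\ge2^{10}\ell$, all targets can be settled at depth at most $s$ with $kA+O(k+B)$ mask and control rules.*

*Proof.* The solo stages cost $O(k+B)$. A round in a class of $k_L$ targets uses $\lceil k_L/G\rceil\le k_L/G+1$ control rules. We bound the sum of $1/G$ over the rounds of a class, the number of rounds, and the number of mask rules.

*The sum of $1/G$.* Write $1/G=D\cdot\frac1{GD}$ and associate the round with the interval $[u-D,u]$. These intervals do not overlap and lie in $[s/2,U]$. On this range $\mu\ge7$, so every term of (4) is decreasing in $u$. The sum is therefore at most the integral of the right side of (4) over $[s/2,U]$.

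The terms $1/(u\mu^2)$ and $\sigma/u^2$ integrate to $O(1)$. The term $1/(uM_L)$ integrates to at most $(\ln U)/M_L=O(1+\ell/M)$. The main term integrates to
$$\ln2\cdot\ln\frac{\lg(4L/s)}{\lg(2L/U)} . \tag{5}$$
The numerator in (5) is at most $\lg(2W/\lg k)$. The denominator is at least $7$, and we claim that it is also at least $\frac12\lg(2W/b)$. This is clear if $W\le6b$. If $W>6b$, every bank has $L_i\ge W-3b>W/2$. Then $L>W/4$ and $2L/U\ge W/(6b)$, so $\lg(2W/b)\le\lg(2L/U)+\lg12$, and the claim follows.

Thus (5) is at most $A+O(1)$. Summed over all classes, the terms $k_L/G$ contribute at most $kA+O(k+k\ell/M)=kA+O(k+B)$.

*The number of rounds.* A round reduces $u$ by $D=\Omega(u/G)=\Omega(u/8^M)$, so a class has $O(8^M\ell)$ rounds. There are $O(\ell)$ classes if $W\le6b$, and at most two otherwise. The total is $O(8^M\ell^2)$.

*The mask rules.* For each $m\le M$, Case 1 uses $O(2^m\ell)$ values of $N$. Each such gadget has $4^m(2\lceil\lg N\rceil+m)=O(4^m\ell)$ mask rules, because $N,4^m\le3b$. For each $m$, Case 2 uses powers of two $G\le2^{3m+1}$, with at most $Gm2^m$ mask rules each.

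The rounds and the mask rules therefore add
$$O(2^{5M}\ell^2)=O\big(k\ell/\sqrt{k/\ell}\,\big)=O(B)$$
rules. ∎

**Theorem 6.** *For every desired partition and every $\lg k\le b\le W$, a table with $L_{\infty,r}^+<2^{-b}$ and at most $kA+O(k+B)$ rules can be computed in time polynomial in $k$ and $W$.*

*Proof.* We may assume $W>5\kappa$, and we run Algorithm 1. By Lemmas 9 and 11, Step 1 uses at most $kA+O(k+B)$ rules, including the banks. It leaves gaps that are $(s+1)$-short and smaller than $2^{W-5\kappa}$. Step 2 therefore uses $O(k+k\ell/\kappa)$ rules, which is $O(k+B)$ by Lemma 1(2).

In Step 3 the demand of target $1$ is
$$2^W-|X|-\sum_{i\ge2}(p_i-r_i)\ge p_1-|X|\ge0 .$$
All the demands of this step are multiples of $2^{W-5\kappa}$, so Lemma 4 meets them with $O(k)$ rules on the first $5\kappa$ columns. The three steps act on disjoint sets of addresses, and we concatenate their lists.

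Each target $i\ge2$ receives $p_i-\epsilon_i$ addresses, so only target $1$ can be overloaded. Since $\kappa\le b$, its relative overload is
$$\frac{\sum_i\epsilon_i}{p_1}<\frac{2^\kappa\,2^{W-3b}}{2^{W-\kappa}}\le2^{-b}.$$
Every dial in use has at most $W$ columns, so its settings are found in polynomial time by Lemmas 6 and 7. The other steps are explicit. ∎

This completes the proof of Theorem 1.

## VII. Related Work

**Prefix Rules:** Wang et al. [4] split traffic with disjoint prefixes. Rottenstreich et al. [6] related optimal tables for two targets to signed binary representations. Optimal prefix tables for any number of targets are computed in [5], [7]. Optimal approximations under a budget of rules are computed in [1] for the distances used here, and in [8] for $L_1$. These algorithms are optimal on every input, while our bounds concern the worst case. Correcting weights from the least significant digit upward is also the order in which Bit Matcher [7] works.

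**Ternary Rules:** The closest earlier work is [9]. Besides the bounds quoted in the introduction, it gives small examples in which ternary rules beat prefix rules. One of them is the starting point of Lemma 3. Its lower bound exceeds $k$ by an additive term of about $\lg W$, so it leaves open the possibility that one rule per target is nearly enough when $k$ is large. Theorem 5 shows that this is the case for $W\le(2-\varepsilon)\lg k$. Theorem 3 shows that, for exact representation, no constant number of rules per target suffices when $W/\lg k$ is unbounded.

**Unions of Cubes of a Prescribed Size:** Realizing a single number by few cubes arises in logic synthesis for probabilistic computation [11] and in model counting [10]. Chandran, Gajjala and Meel [10] construct a DNF formula with exactly $x$ solutions from $O(\sqrt{\log x}\log\log x)$ terms. They use two families of terms, and encode a digit in variables that affect the intersection of one term from each family. The long dial uses inclusion–exclusion in a similar way, with logarithmically many families. In their problem the number of variables is unrestricted and there is only one number to realize. The sharing among targets and the limited width, which are our subject, do not arise there.

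**Counting and Sharing:** Our lower bounds are counting arguments in the style of Shannon [13], applied to all truncations of a table at once. Matching a counting bound by means of a small shared decoder is the idea behind Lupanov's circuit synthesis [14].

## VIII. Conclusions and Future Work

Address bits beyond the required precision are of no use to prefix rules under $L_\infty$, but ternary rules can trade them for table entries. We determined the worst-case number of ternary rules up to a constant factor for all $k\ge2$ and $\lg k\le b\le W$. For $k\ge b^\delta$ we determined it up to $O_\delta(1)$ rules per target.

Several questions remain. The additive constant in Section VI is large, and it would be useful to know how much of the saving is available at widths between $32$ and $128$. Theorem 5 suggests asking for the largest accuracy attainable with $k+o(k)$ rules. Our construction may drop very small weights, so it does not control the two-sided relative error of [1] unless the table is exact. Finally, we do not know whether the smallest ternary table for a *given* partition can be approximated within a constant factor in polynomial time.
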